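\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{Forcing a unique equilibrium outcome with one committed player in finitely repeated multiplayer games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-determinant (ZD) strategies let one player impose a linear relation on the payoffs of a repeated game, but they do not determine what self-interested co-players will do. This paper asks which outcomes a single player, by committing to a strategy and without transfers, can make the \emph{only} subgame-perfect outcome among her co-players. For finitely repeated finite games we prove a folk theorem with a unique outcome. Suppose that her influence reaches every co-player, directly or through others, by way of single-round games with a unique equilibrium. Suppose also that the co-players' feasible and individually rational payoffs have an interior point. Then she can force every feasible payoff vector that is individually rational for the co-players, up to an error that vanishes as the number of rounds grows. When the co-players have strictly dominant actions, the condition on her influence is also necessary. For symmetric social dilemmas in which cooperating has a constant cost and a lone cooperator benefits the others, we find the exact threshold discount factor for forcing cooperation. In the undiscounted public goods game with $n\geq3$ players and enhancement factor $1<r<n/2$, no ZD strategy forces a single contribution. Our strategy forces full cooperation in all but the last $\lfloor n/r\rfloor+1$ rounds, which is optimal. With a constant discount factor and no last round, our forcing theorems hold for Markov-perfect equilibria; we do not claim them for all subgame-perfect equilibria.
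\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} groups often fail to cooperate because no member's contribution matters much to anyone else. It is natural to ask how far one member can change this when the group meets repeatedly. The question became concrete when Press and Dyson \cite{press} discovered zero-determinant (ZD) strategies, with which a player imposes a linear relation on the payoffs whatever her opponent does. These strategies were extended to multiplayer social dilemmas in \cite{hilbe,pan}, where it was found that a single player's options shrink as the group grows. Govaert and Cao \cite{govaert} characterized the relations that remain enforceable under discounting and derived threshold discount factors. They pointed to the control of cooperation in large systems as a goal, and named asymmetric games, individual or time-varying discounting, and subgame perfection as further directions. Enforceable relations for strategies of arbitrary memory were later characterized in \cite{dimou}.

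A payoff relation, however, does not make anyone cooperate. It can make cooperation best for the co-players as a group while each of them still prefers to free ride. Li and Hao \cite{lihao} found memory-one strategies under which full cooperation is the best outcome for every single co-player. In the public goods game these exist only if the enhancement factor $r$ exceeds half the group size $n$. Optimal commitments against one opponent in a finitely repeated game were studied in \cite{collina}. With several co-players there is a further obstacle, because they may settle on an equilibrium that the committed player does not want.

The folk theorems for finitely repeated games \cite{benoit,smith,gossner} show that small incentives near the end can support a wide range of behavior earlier on. Such incentives can come from reputation \cite{kreps}, from a player's commitment \cite{chou}, or from refundable deposits \cite{salizzoni}. A folk theorem makes a given outcome one equilibrium among many. Uniqueness is the concern of implementation theory, where a designer uses small fines \cite{abreu} or individual rewards \cite{segal,winter}. The closest result that we know of is due to Matsushima \cite{matsushima}. He uses a contract with small individual fines to make cooperation the unique subgame-perfect outcome of the finitely repeated prisoner's dilemma.

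In this paper the designer is one of the players, and she has no instrument other than her own actions. Her effect on the others may be very small, and she need not be able to treat them differently or even to affect all of them directly. Our main result is that, in a long game with a last round, she can nevertheless select almost any outcome allowed by the folk theorem and make it the only equilibrium outcome. We need the usual interiority condition on payoffs, and a condition saying that her influence can be passed on to every co-player. The latter holds in both examples of \cite{govaert} and in donation games on connected networks. It is also necessary when the co-players have strictly dominant actions.

We then determine how much patience is needed in symmetric dilemmas with a constant cost of cooperation. For the public goods game with $r\geq n/(n-2)$ and a sufficiently late last round, the answer is abrupt. If the discount factor is at most $1-r/n$, no co-player ever contributes, whatever the committed player does. If it is larger, she can make all of them contribute until shortly before the end, even while she defects herself. For games without a last round, the forcing theorems hold if the co-players use Markov strategies. They also hold if the co-players have strictly dominant actions and the continuation probabilities tend to zero.

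Section \ref{sec:prelim} describes the model, and Section \ref{sec:forcing} defines forcing strategies. Section \ref{sec:existence} characterizes the payoffs that can be forced. Threshold discount factors follow in Section \ref{sec:thresholds} and applications in Section \ref{sec:applications}. The main results are proved in Section \ref{sec:proofs}, and Section \ref{sec:final} closes with open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Multiplayer games}
There are $n=m+1\geq2$ players. Player $0$ is the \emph{key player} and $M=\{1,\dots,m\}$ is the set of \emph{co-players}. Player $i$ has a finite action set $\A_i$ and receives $g^i(\sigma)$ in a round with action profile $\sigma$. Payoffs are extended to mixed actions by expectation, and $g=(g^0,\dots,g^m)$.

Let $F\subset\mathbb{R}^n$ be the convex hull of the vectors $g(\sigma)$, and let $F_M\subset\mathbb{R}^m$ be its projection on the co-players' coordinates. The minimax payoff of co-player $j$ is
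\[
\underline v_j=\min_{\alpha_{-j}}\max_{\sigma_j\in\A_j}g^j(\sigma_j,\alpha_{-j}),
\]
where $\alpha_{-j}$ ranges over independent mixed actions of all other players, including the key player. Put
\[
V=\{v\in F:\ v_j\geq\underline v_j\text{ for all }j\in M\}.
\]

In a \emph{symmetric social dilemma} \cite{hilbe,govaert} the actions are $C$ and $D$. When $z$ other players cooperate, a cooperator earns $a_z$ and a defector earns $b_z$. These payoffs satisfy $a_{z+1}\geq a_z$, $b_{z+1}\geq b_z$, $b_{z+1}>a_z$ and $a_{n-1}>b_0$.

\begin{example}[Public goods game]\label{ex:pgg}
Here $a_z=rc(z+1)/n-c$ and $b_z=rcz/n$, with $c>0$ and $1<r<n$.
\end{example}

\begin{example}[Snowdrift game]\label{ex:snow}
Here $a_z=b-c/(z+1)$, $b_0=0$, and $b_z=b$ for $z\geq1$, with $b>c>0$.
\end{example}

\begin{example}[Donation game on a network]\label{ex:net}
The players are the nodes of a connected graph. A cooperator gives $b$ to each neighbor at a cost of $c$ per neighbor, with $b>c>0$. This game is in general not symmetric.
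\end{example}

\subsection{Strategies and equilibria}
Rounds are numbered $t=0,1,\dots$, and all actions are observed. A strategy maps histories to mixed actions. After round $t$ the game continues with probability $\delta_t\in[0,1]$, which can also be read as a discount factor. We call $(\delta_t)$ the \emph{horizon} and always assume $\limsup_t\delta_t<1$. The \emph{$N$-round game} has $\delta_t=1$ for $t<N-1$ and $\delta_t=0$ afterwards.

Put $\gamma_{t,s}=\delta_t\cdots\delta_{s-1}$ and $\gamma_{t,t}=1$. The \emph{value} of player $i$ at a history of length $t$ is $\E\sum_{s\geq t}\gamma_{t,s}g^i(\sigma^s)$. Her \emph{average payoff} is her initial value divided by $\sum_s\gamma_{0,s}$.

The key player commits to a strategy $\rho$, which the co-players know. They then play a game among themselves. We treat three cases at once, and \emph{equilibrium} has the following meaning in each.
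\begin{itemize}
\item[(H1)] $\delta_t=0$ for all large $t$. Every subgame-perfect equilibrium counts.
\item[(H2)] $\delta_t\to0$, and each co-player has a strictly dominant action in the single-round game. Every subgame-perfect equilibrium counts.
\item[(H3)] The horizon is arbitrary, for instance constant as in \cite{govaert}. Every Markov-perfect equilibrium counts.
\end{itemize}
Case (H2) includes a Poisson-distributed number of rounds. In (H3), following \cite{maskin}, a Markov-perfect equilibrium is a subgame-perfect equilibrium in which the co-players' mixed actions depend only on the round and on the key player's continuation strategy.

Fix strategies for the co-players and a history of length $t$. The \emph{reduced game} at this history pays co-player $j$ the amount $g^j(\sigma)$ plus $\delta_t$ times her value after $\sigma$, with $\sigma_0$ drawn according to $\rho$. By the one-shot deviation principle \cite{mailath}, the strategies are subgame perfect if and only if they prescribe a Nash equilibrium of every reduced game.

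\section{Forcing strategies in multiplayer games}\label{sec:forcing}

\begin{definition}[Forcing]
A strategy $\rho$ \emph{forces} the profiles $\sigma^0,\dots,\sigma^{L-1}$ if an equilibrium exists and, in every equilibrium, these are the first $L$ profiles with probability one.
\end{definition}

Our strategies eventually stop reacting to the co-players. This gives backward induction a place to start.

\begin{lemma}[Passive tails]\label{lem:tail}
Suppose that from round $t^*$ on, $\rho$ repeats a mixed action $x$ that depends only on the first $t^*$ rounds. Suppose that against each such $x$ the co-players' single-round game has a unique Nash equilibrium. Then, in each of (H1)--(H3), an equilibrium exists, and every equilibrium plays that Nash equilibrium after every history of length at least $t^*$.
\end{lemma}

\begin{IEEEproof}
If later play does not depend on the current actions, the reduced game is the single-round game plus constants. In (H3) this holds for all $t\geq t^*$, because the key player's continuation strategy no longer changes.

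In (H1) the claim holds for large $t$ because $\delta_t=0$. In (H2) it holds for large $t$ because $\sum_{s>t}\gamma_{t,s}\to0$, so that dominant actions remain dominant in the reduced game. In both cases the first observation carries the claim back to $t^*$.

For existence, prescribe this play from $t^*$ on and work backward, choosing a Nash equilibrium of each reduced game. Histories of equal length with the same continuation strategy have, inductively, the same reduced game. Making the same choice for them gives a Markov-perfect equilibrium.
\end{IEEEproof}

\begin{remark}\label{rem:limit}
Lemma \ref{lem:tail} can fail if the discount factor is constant and all subgame-perfect equilibria count. The co-players may then run trigger strategies of their own after $t^*$. Our forcing theorems do not cover that case.
\end{remark}

We now describe how influence spreads. An \emph{instruction} for a set $J\subseteq M$ is a pair $(x,\sigma_J)$, consisting of a mixed action of the key player and pure actions of the members of $J$. It is \emph{determinate} if, with these actions fixed, the single-round game among $M\setminus J$ has exactly one Nash equilibrium. We then write $g(x,\sigma_J)$ for the resulting payoff vector. Every instruction for $M$ is determinate.

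\begin{definition}[Reach]\label{def:reach}
Let $J_0=\emptyset$. Obtain $J_{h+1}$ from $J_h$ by adding every co-player to whom two determinate instructions for $J_h$ give different payoffs. The \emph{reach} of the key player is $J^*=\bigcup_hJ_h$.
\end{definition}

This recursion adapts Smith's recursively distinct Nash payoffs \cite{smith}. There the first payoff differences come from multiple equilibria. Here they come from the key player, and the equilibria must be unique.

\begin{remark}\label{rem:reach}
Suppose that against some mixed action $x$ each co-player has a strictly dominant action. Suppose also that, when they use these actions, each co-player's payoff depends on the key player's action. Dominance persists near $x$, and the payoffs are nonconstant affine functions of $x$. Hence $J_1=M$, however small the dependence is.
\end{remark}

\begin{problem}[The existence problem]
Which sequences of profiles, and which average payoffs, can the key player force in a long game?
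\end{problem}

\section{Existence of forcing strategies}\label{sec:existence}

A sequence of profiles $(\sigma^t)_{t\geq0}$ \emph{has mean} $v\in\mathbb{R}^n$ if the sums $\sum_{s=t}^{t'}(g(\sigma^s)-v)$ are bounded uniformly in $t\leq t'$. Every constant or periodic sequence has a mean. The results of this section and the next are proved in Section \ref{sec:proofs}.

\begin{theorem}[Forcing a sequence of profiles]\label{thm:main}
Assume that $J^*=M$. Let $(\sigma^t)$ have mean $v$, and suppose that some interior point $u$ of $F_M$ satisfies
\begin{equation}\label{eq:u}
\underline v_j<u_j<v_j\qquad\text{for all }j\in M.
\end{equation}
Then there are an integer $K$ and a number $\delta<1$ with the following property. For every $L$, the key player has a strategy that forces $\sigma^0,\dots,\sigma^{L-1}$, in each of (H1)--(H3), for every horizon with $\delta_t\geq\delta$ for $t<L+K$. Under this strategy all equilibria give the same average payoffs.
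\end{theorem}

The constants $K$ and $\delta$ do not depend on $L$. A final phase of fixed length therefore controls an arbitrarily long game. The next theorem shows that, in the limit, the key player can force everything that could occur in any equilibrium.

\begin{theorem}[Characterization of the forcible payoffs]\label{thm:folk}
Assume that $F_M$ has nonempty interior and that some $v\in F$ has $v_j>\underline v_j$ for all $j\in M$. Let $\mathcal{P}_N$ be the set of vectors $\pi\in\mathbb{R}^n$ such that, for some strategy of the key player, every subgame-perfect equilibrium of the $N$-round game has average payoffs $\pi$.
\begin{itemize}
\item[(a)] If $J^*=M$, then $\mathcal{P}_N\to V$ in the Hausdorff distance as $N\to\infty$. The corresponding sets for a constant discount factor $\delta$ and Markov-perfect equilibria also converge to $V$ as $\delta\to1$.
\item[(b)] Suppose that each co-player has a strictly dominant action. In (H1) and (H2), whatever the key player does, the co-players outside $J^*$ always use their dominant actions in equilibrium. For these games, $\mathcal{P}_N\to V$ if and only if $J^*=M$.
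\end{itemize}
\end{theorem}

A ZD strategy confines the payoffs to a hyperplane against arbitrary co-players. Under the assumptions of Theorem \ref{thm:folk}(a), a forcing strategy confines them to a single point against rational co-players, and the key player chooses the point.

\section{Thresholds on discount factors}\label{sec:thresholds}

The constants in Theorem \ref{thm:main} can be large. We now obtain explicit ones for a class of social dilemmas. Fix $x\in\{C,D\}$ and consider the profile $(x,C,\dots,C)$, in which all co-players cooperate. Each of them then earns $a_{\bar z}$, where $\bar z=n-1$ if $x=C$ and $\bar z=n-2$ if $x=D$.

\begin{assumption}\label{ass:dilemma}
The game is a symmetric social dilemma, the cost of cooperating $\kappa_z=b_z-a_z$ is positive for all $z$, and
\[
\beta=\min\{b_1,a_{\bar z}\}-b_0>0.
\]
\end{assumption}

\begin{problem}[The threshold problem]
How large must the discount factor be for $(x,C,\dots,C)$ to be forced for arbitrarily many rounds?
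\end{problem}

Given integers $k\geq1$ and $L$, the \emph{make-up strategy} starts in normal mode and acts as follows.
\begin{itemize}
\item In normal mode, it plays $x$ in rounds $t<L$. In rounds $t\geq L$ it plays $C$ and ignores the co-players.
\item If some co-players defect in a normal round $t<L$, the one with the smallest index becomes the \emph{debtor}. The next $k$ rounds are make-up rounds, in which the key player defects.
\item If the debtor defects in a make-up round, the key player defects forever. Otherwise normal mode resumes after the $k$ rounds.
\end{itemize}
The make-up rounds resemble the penance in \cite{matsushima}, but no fine backs them. Holding one player responsible for a group also appears in \cite{demarzo}.

\begin{theorem}[A sufficient discount factor]\label{thm:suff}
Under Assumption \ref{ass:dilemma}, put $k=\lceil\max_z\kappa_z/\kappa_0\rceil$ and let $\delta\in(0,1]$ satisfy
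\begin{equation}\label{eq:suff}
\delta^k>\frac{\kappa_0}{\kappa_0+\beta}.
\end{equation}
Choose $q$ with $\beta(\delta^k+\delta^{2k}+\dots+\delta^{qk})>\kappa_0$, and put $K=(q+1)k$. If $\delta_t\geq\delta$ for $t<L+K$, then in each of (H1)--(H3) the make-up strategy has a unique equilibrium and forces $(x,C,\dots,C)$ for $L$ rounds.
\end{theorem}

\begin{theorem}[Necessary conditions and the exact threshold]\label{thm:nec}
Let Assumption \ref{ass:dilemma} hold, let $0<\delta<1$, and suppose that $\delta_t\leq\delta$ for all $t$.
\begin{itemize}
\item[(a)] If $\delta(b_1-b_0)\leq(1-\delta)\min\{\kappa_0,\kappa_1\}$, then permanent defection by all co-players is an equilibrium against every strategy. If moreover $\kappa_z$ is constant, it is the only equilibrium in (H1) and (H2).
\item[(b)] If $\delta(a_{\bar z}-b_0)<(1-\delta)\kappa_{\bar z}$, there is an $L_0$, depending only on the game and $\delta$, such that no strategy forces $(x,C,\dots,C)$ for $L_0$ rounds.
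\end{itemize}
Consequently, if $\kappa_z=\kappa$ for all $z$, the threshold over all strategies of the key player is
\begin{equation}\label{eq:threshold}
\delta_\tau=\frac{\kappa}{\kappa+\beta}.
\end{equation}
That is, Theorem \ref{thm:suff} applies for $\delta>\delta_\tau$, while (a) or (b) applies for $\delta<\delta_\tau$.
\end{theorem}

\begin{remark}
The strategies in Theorems \ref{thm:main} and \ref{thm:suff} use only a lower bound on the discount factors. Each incentive inequality in their proofs concerns one co-player. The forcing statements therefore remain true if every co-player has her own sequence $(\delta_t)$ satisfying the stated conditions.
\end{remark}

\section{Applications to multiplayer social dilemmas}\label{sec:applications}

We return to the three examples. The remaining proofs for this section are in the Appendices. The public goods game has the constant cost $\kappa=c(1-r/n)$, so substitution in \eqref{eq:threshold} gives the following.

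\begin{proposition}[Thresholds in the public goods game]\label{prop:pgg}
In each of (H1)--(H3), the threshold for forcing full cooperation in Example \ref{ex:pgg} is
\[
\delta_\tau=\max\Big\{1-\frac rn,\ \frac{n-r}{r(n-1)}\Big\}.
\]
If $r(n-1)>n$, the threshold for forcing all co-players to cooperate while the key player defects is
\[
\delta_\tau=\max\Big\{1-\frac rn,\ \frac{n-r}{r(n-2)}\Big\}.
\]
\end{proposition}

If $r(n-2)\geq n$, both thresholds equal $1-r/n$. By Theorem \ref{thm:nec}(a), this is also the threshold for forcing even one contribution. For example, take $n=5$ and $r=2$, as in \cite{govaert}, and a late last round. With $\delta\leq0.6$ no co-player ever contributes. With $\delta>0.6$ the key player can collect the largest payoff of the game in all but a bounded number of rounds.

Without discounting, the number of rounds of full cooperation can be found exactly.

\begin{proposition}[The optimal number of rounds]\label{prop:rounds}
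Consider the $N$-round public goods game with $(n-1)(1-r/n)\geq1$ and $N>\lfloor n/r\rfloor$. The largest $L$ for which some strategy forces full cooperation in the first $L$ rounds is
\[
L=N-\lfloor n/r\rfloor-1.
\]
\end{proposition}

The first hypothesis holds whenever $n\geq3$ and $r\leq n/2$. For comparison, a ZD strategy in the sense of \cite[Definition 1]{govaert} cooperates after the profile $\sigma$ with a probability $p_\sigma$ that satisfies
\begin{multline}\label{eq:zd}
\delta p_\sigma=\mathbf{1}_{\{\sigma_0=C\}}-(1-\delta)p_0\\
+\phi\Big[sg^0(\sigma)-\sum_{j\in M}w_jg^j(\sigma)+(1-s)l\Big]
\end{multline}
for some parameters $\delta>0$, $p_0$, $\phi$, $s$, $l$ and $w$.

\begin{proposition}[ZD strategies force no contribution]\label{prop:zd}
In the public goods game with $r<n/2$, permanent defection by all co-players is an equilibrium against every ZD strategy \eqref{eq:zd}, for every horizon.
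\end{proposition}

In the snowdrift game defection is not dominant. On a network the key player may have no direct effect on most co-players. Theorem \ref{thm:main} covers both situations.

\begin{proposition}[Snowdrift and network games]\label{prop:other}
The hypotheses of Theorem \ref{thm:main} hold for the following constant sequences.
\begin{itemize}
\item[(a)] The profiles $(C,C,\dots,C)$ and $(D,C,\dots,C)$ in Example \ref{ex:snow} with $n\geq3$.
\item[(b)] Full cooperation in Example \ref{ex:net}, for any connected graph and any position of the key player, except for at most $n-1$ values of $b/c$.
\end{itemize}
\end{proposition}

Thus, apart from these exceptional ratios, one committed node can make a connected network of rational players cooperate in all but a bounded number of rounds of the $N$-round game.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

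We first force single rounds at a large but fixed cost in time. We then use such rounds only at the end of the game, to anchor a system of punishments that the co-players carry out themselves. The rewards for punishers follow \cite{fudenberg}, and the statistical test is a version of Gossner's \cite{gossner}. Ranking the co-players in order to remove unwanted equilibria is the divide-and-conquer idea of \cite{segal,winter}.

After rescaling, we may assume that $0\leq g^j\leq1$ for all $j\in M$.

\emph{Step 1: modules.}
Consider a rule for the key player during $h$ consecutive rounds that depends only on the play in those rounds. We call it a \emph{module} with \emph{output} $e_0,\dots,e_{h-1}\in\mathbb{R}^n$ if there is $\delta^\circ<1$ with the following property. Suppose that the rule is started after some history and that $\delta_t\geq\delta^\circ$ in its $h$ rounds. Take any subgame-perfect equilibrium in which the co-players' values at the end of the rule do not depend on the play during it. Then the expected payoffs in the $h$ rounds are $e_0,\dots,e_{h-1}$.

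Two modules run in succession form a module whose output is the concatenation of their outputs. Indeed, the second has its output whatever happened during the first. The values at the end of the first therefore do not depend on the play during it.

\begin{lemma}\label{lem:module}
If $J^*=M$, there are an integer $H$ and vectors $e_1,\dots,e_{H-1}$ such that every profile $\sigma$ has a module $\Gamma(\sigma)$ with output $g(\sigma),e_1,\dots,e_{H-1}$.
\end{lemma}

\begin{IEEEproof}
Say that co-player $j$ is \emph{controlled} if there are two modules $\Gamma_j^+$ and $\Gamma_j^-$ of equal length such that the sum of her outputs is larger in $\Gamma_j^+$. By repeating both modules equally often, we may assume that the difference is at least $2$.

Let $J$ be a possibly empty set of controlled co-players, and let $(x,\sigma_J)$ be a determinate instruction. Consider the following rule. The key player first plays $x$. Then, for each $j\in J$ in increasing order, she runs $\Gamma_j^+$ if $j$ played $\sigma_j$ in the first round, and $\Gamma_j^-$ otherwise.

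We check that this is a module. After any first round, the rest is a concatenation of modules, so its expected payoffs are known. The first action of $j\in J$ affects only the choice between $\Gamma_j^+$ and $\Gamma_j^-$. If the discount factors are close enough to one, this choice changes her payoff in the reduced game by more than $1$. Hence $\sigma_j$ is strictly dominant there. The first actions of the co-players outside $J$ do not affect later payoffs. They therefore play the unique Nash equilibrium determined by $(x,\sigma_J)$.

The output is $g(x,\sigma_J)$, followed by the outputs of the modules $\Gamma_j^+$ for $j\in J$. Only its first entry depends on the instruction. So if the members of $J_h$ are controlled, the members of $J_{h+1}$ are controlled too. By induction all of $M$ is controlled, and the construction with $J=M$ gives $\Gamma(\sigma)$.
\end{IEEEproof}

Let $\delta^\circ<1$ work for all the finitely many modules $\Gamma(\sigma)$. Since $J^*=M$, the set $J_1$ is nonempty. Hence there is a mixed action $x^*$ against which the co-players' single-round game has a unique Nash equilibrium.

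\emph{Step 2: constants.}
Every point $\sum_\sigma\lambda_\sigma g(\sigma)$ of $F$ is the mean of a sequence. In round $t$, choose a profile $\sigma$ that has so far been used fewer than $(t+1)\lambda_\sigma$ times. After $t$ rounds, each count exceeds $t\lambda_\sigma$ by less than one. These excesses sum to zero, so they are bounded on both sides.

By \eqref{eq:u}, we can choose $\eta\in(0,1)$ such that
\[
\underline v_j+\eta\leq u_j\leq v_j-\eta\quad(j\in M),
\]
and $u+\eta\zeta\in F_M$ for every $\zeta\in\{-1,0,1\}^m$. For each such $\zeta$, fix a sequence $(\sigma^{\zeta,t})_{t\geq0}$ whose mean has co-player coordinates $u+\eta\zeta$.

Let $B$ bound, in absolute value and in every coordinate, the sums in the definition of the mean, for these sequences and for the target $(\sigma^t)$. By summation by parts, the bound $B$ remains valid when the terms are multiplied by nonincreasing weights in $[0,1]$.

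Put $\varepsilon=\eta/(8m)$. Choose an integer $P$, and then an integer $Q\geq P$, such that
\begin{gather}
P\geq\varepsilon^{-3},\qquad \eta P/2\geq4B+3,\label{eq:P}\\
Y:=\eta(Q/2-P)\geq(2P+4B+3)/\varepsilon.\label{eq:Q}
\end{gather}
Finally put $K=QH$, and choose $\delta\in[\delta^\circ,1)$ with $\delta^K\geq1-\varepsilon$. None of these constants depends on $L$.

\emph{Step 3: the strategy.}
Before round $L$, the key player is either in a \emph{regular mode} or in a \emph{punishment}. The regular modes are the target mode, which prescribes $\sigma^t$ in round $t$, and the $\zeta$-modes for $\zeta\in\{0,1\}^m$, which prescribe $\sigma^{\zeta,t}$. She starts in the target mode.

In a regular mode she plays her part of the prescribed profile. The mode persists if all co-players conform. Otherwise, let $j$ be the deviator with the smallest index. The next $P$ rounds are the punishment of $j$.

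Let $\alpha=\alpha_{-j}$ attain the minimax payoff $\underline v_j$. During the punishment the key player uses $\alpha_0$ in every round. For $0\leq i\leq m$, let $\varphi_i(\sigma)$ be the payoff of $j$ when, in $\sigma$, the actions of the players in $\{0,\dots,i\}\setminus\{j\}$ are replaced by their components of $\alpha$. Then $\varphi_j=\varphi_{j-1}$ and $\varphi_m\leq\underline v_j$.

For a co-player $i\neq j$, let $S_i$ be the sum of $\varphi_{i-1}-\varphi_i$ over the $P$ profiles played during the punishment. She \emph{passes} if $S_i\leq\varepsilon P$. After the punishment the key player enters the $\zeta$-mode in which $\zeta_i=1$ for those who passed and $\zeta_i=0$ for all others, including $j$.

At the start of round $L$ the key player fixes a final vector $\zeta$:
\begin{itemize}
\item in the target mode, $\zeta=(1,\dots,1)$;
\item in a $\zeta$-mode, she keeps that $\zeta$;
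\item if a punishment of $j$ has been triggered and is not complete, she ends it and sets $\zeta_j=-1$ and $\zeta_i=1$ for $i\neq j$.
\end{itemize}
She then runs $\Gamma(\sigma^{\zeta,0}),\dots,\Gamma(\sigma^{\zeta,Q-1})$, and from round $L+K$ on she plays $x^*$.

\emph{Step 4: surpluses.}
By Lemma \ref{lem:tail} an equilibrium exists. Fix any equilibrium. Its values at round $L+K$ do not depend on the history, so the $Q$ modules have their stated outputs.

Call the rounds $0,\dots,L-1$ and $L,L+H,\dots,L+(Q-1)H$ \emph{active}. The expected payoffs in the other rounds do not depend on the play before round $L$. At a history of length $t\leq L$, define the \emph{surplus} of co-player $i$ by
\[
X^i=\E\sum_{s\geq t,\ s\text{ active}}\gamma_{t,s}\big(g^i(\hat\sigma^s)-u_i\big),
\]
where $\hat\sigma^s$ is the profile actually played. Her value differs from $X^i$ by an amount that depends only on $t$. We can therefore use surpluses to assess deviations made before round $L$.

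Let $\Theta_t$ be the sum of $\gamma_{t,s}$ over the active rounds $s\geq t$. The first $Q$ of these rounds lie within $K$ rounds of $t$ and before round $L+K$. Hence
\begin{equation}\label{eq:theta}
\Theta_t\geq Q\delta^K\geq Q/2\qquad(t\leq L).
\end{equation}

We prove by backward induction that all co-players conform at every history of length $t<L$ that is in a regular mode. Fix $t$, assume this for all later rounds before $L$, and put $\tau=t+1$. We apply the bound $B$ once to the rounds before $L$ and once to the remaining active rounds. At histories of length $s$ with $\tau\leq s\leq L$ this gives
\begin{equation}\label{eq:regular}
\begin{aligned}
|X^i-\eta\zeta_i\Theta_s|&\leq2B&&\text{in a $\zeta$-mode},\\
X^i-\eta\Theta_s&\geq-2B&&\text{in the target mode}.
\end{aligned}
\end{equation}
For $s=L$, the first line holds for every final vector $\zeta$. In particular, $X^i\geq-2B$ in every regular mode.

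\emph{Step 5: punishments.}
We claim that if a punishment of $j$ is triggered in round $t$, then the surpluses at round $\tau$ satisfy
\begin{equation}\label{eq:punish}
X^j\leq-2B-3,\qquad X^i\geq0\quad(i\neq j).
\end{equation}
Let $\tau'=\min\{\tau+P,L\}$ and $\Theta'=\gamma_{\tau,\tau'}\Theta_{\tau'}$. Then $\Theta'\geq\Theta_\tau-P$, so $\eta\Theta'\geq Y$ by \eqref{eq:theta}. The rounds $\tau,\dots,\tau'-1$ contribute at most $P$ in absolute value to any surplus.

Suppose first that $\tau+P>L$, so that the punishment is cut short. The final vector has $\zeta_j=-1$ and $\zeta_i=1$ for $i\neq j$. By \eqref{eq:regular}, $X^j\leq P+2B-Y$ and $X^i\geq Y-P-2B$. Now \eqref{eq:Q} gives \eqref{eq:punish}.

Suppose next that $\tau+P\leq L$, and let $i\neq j$. Co-player $i$ could play $\alpha_i$ independently in each round of the punishment and return to her equilibrium strategy afterwards. The terms of $S_i$ would then be martingale differences bounded by one, whatever the others do. By Chebyshev's inequality and \eqref{eq:P}, she would fail with probability at most $1/(\varepsilon^2P)\leq\varepsilon$.

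Let $f_i$ be her probability of failing in the equilibrium. The deviation just described is not profitable, so \eqref{eq:regular} gives
\[
(1-\varepsilon)\eta\Theta'-P-2B\leq X^i\leq(1-f_i)\eta\Theta'+P+2B.
\]
By \eqref{eq:Q}, it follows that $X^i\geq0$ and
\[
f_i\leq\varepsilon+(2P+4B)/Y\leq2\varepsilon.
\]
Since always $S_i\leq P$, we obtain $\E S_i\leq3\varepsilon P$.

The key player uses $\alpha_0$, so $g^j$ and $\varphi_0$ have the same expectation in each round of the punishment. Summing over these rounds and telescoping from $\varphi_0$ to $\varphi_m$,
\begin{align*}
\E\sum_{s=\tau}^{\tau+P-1}g^j(\hat\sigma^s)
&\leq P\underline v_j+\sum_{i\in M\setminus\{j\}}\E S_i\\
&\leq P(u_j-\eta+3m\varepsilon).
\end{align*}
The weights $\gamma_{\tau,s}$ of these rounds lie in $[1-\varepsilon,1]$, and $|g^j-u_j|\leq1$. Their contribution to $X^j$ is thus at most $P(-\eta+3m\varepsilon+\varepsilon)\leq-\eta P/2$. The next mode has $\zeta_j=0$, so later rounds contribute at most $2B$. By \eqref{eq:P}, $X^j\leq-2B-3$. This proves \eqref{eq:punish}. The argument does not require play during the punishment to be unique.

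\emph{Step 6: conformity.}
Consider the reduced game at a regular history of length $t$. Suppose that co-players $1,\dots,j-1$ conform, and fix any actions of those with indices above $j$. If $j$ deviates, her own punishment is triggered, and her next surplus is at most $-2B-3$. If she conforms, either the mode persists or another co-player is punished. Her next surplus is then at least $-2B$, by \eqref{eq:regular} and \eqref{eq:punish}.

A deviation therefore gains at most $1$ in the current round and loses at least $3\delta_t>1$. Taking $j=1,\dots,m$ in turn eliminates all nonconforming actions by strict dominance. This completes the induction.

In every equilibrium the target mode thus persists until round $L$. The later expected payoffs are fixed by the modules and by Lemma \ref{lem:tail}, so all equilibria have the same average payoffs.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:folk}}

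(a) Average payoffs lie in $F$. Given the history, the players randomize independently, so co-player $j$ can secure $\underline v_j$ in every round by a single-round best reply. Hence all equilibrium payoffs lie in $V$.

Let $V^\circ$ be the set of $v\in F$ that project to the interior of $F_M$ and have $v_j>\underline v_j$ for all $j\in M$. By the hypotheses and convexity, $V^\circ$ is nonempty and dense in $V$. Each $v\in V^\circ$ is the mean of a sequence, by Step 2 above. It satisfies \eqref{eq:u} with $u$ slightly below its projection.

Apply Theorem \ref{thm:main} with $L=N-K-1$. The resulting point of $\mathcal{P}_N$ is within $O(1/N)$ of $v$. For a constant discount factor $\delta$ close to one, choose instead $L$ with $\delta^L\leq1-\delta$. By summation by parts, the average payoffs are then within $O(1-\delta)$ of $v$. Since $V$ is compact, finitely many points of $V^\circ$ approximate it to any given accuracy. This proves both limits.

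(b) Every instruction is determinate, because the remaining co-players use their dominant actions. Call the co-players outside $J^*$ outsiders. The recursion in Definition \ref{def:reach} has stopped at $J^*$. So, when all outsiders use their dominant actions, each outsider's payoff is a constant that does not depend on the other players.

In (H1) and (H2), all co-players use their dominant actions in sufficiently late rounds, whatever $\rho$ is. Suppose that the outsiders do so at all histories after round $t$. Their values after round $t$ are then constant, so they do so in round $t$ as well. By backward induction, each outsider always uses her dominant action and earns her constant payoff.

The projection of $V$ has nonempty interior, so no co-player's payoff is constant on $V$. Hence $\mathcal{P}_N\not\to V$ if there is an outsider. The converse is (a).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:suff}}

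Subtract $b_0$ from all payoffs, so that $b_0=0$ and $a_0=-\kappa_0$. Put $y_s=a_{\bar z}$ for $s<L$ and $y_s=b_1$ for $s\geq L$. Then $y_s\geq\beta$ for all $s$. We use only the following two inequalities. The first is required for $t<L$, and the second for $1\leq\ell\leq k$ and $t+\ell\leq L+k$:
\begin{gather}
(\kappa_0+\beta)\sum_{s=t+1}^{t+k}\gamma_{t,s}>\max_z\kappa_z,\label{eq:ask}\\
\sum_{s\geq t+\ell}\gamma_{t,s}y_s>\kappa_0\sum_{s=t}^{t+\ell-1}\gamma_{t,s}.\label{eq:debt}
\end{gather}

The left side of \eqref{eq:ask} is at least $(\kappa_0+\beta)k\delta^k$. By \eqref{eq:suff} this exceeds $k\kappa_0\geq\max_z\kappa_z$.

For \eqref{eq:debt}, note that \eqref{eq:suff} ensures that $q$ exists. Divide the rounds from $t$ on into blocks of length $\ell$. The first $q+1$ blocks end before round $L+K$. Among them, each block has at least $\delta^\ell\geq\delta^k$ times the weight of the preceding one. So the left side of \eqref{eq:debt} is at least $\beta(\delta^k+\dots+\delta^{qk})$ times the weight of the first block, which proves \eqref{eq:debt}.

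We claim that every equilibrium behaves as follows at every history. All co-players cooperate in normal rounds before $L$, only the debtor cooperates in make-up rounds, and all co-players defect otherwise. Lemma \ref{lem:tail}, with $t^*=L+k$, gives existence and proves the claim from round $L+k$ on. Assume the claim after round $t$. There are three cases.

If the key player has stopped reacting, current actions do not affect later play. All co-players then defect.

In a make-up round, the same reasoning applies to everyone except the debtor. Suppose that $\ell$ make-up rounds remain, including the current one. If the debtor defects, her value is zero. If she cooperates, her value is the left side of \eqref{eq:debt} minus the right side. So she cooperates.

In a normal round $t<L$, suppose that co-players $1,\dots,j-1$ cooperate, and fix the actions of those above $j$. If $j$ defects, she becomes the debtor and earns $-\kappa_0$ in each of the next $k$ rounds. If she cooperates, she earns $b_1$ in those rounds when someone else is the debtor, and $y_s$ when nobody is. Both amounts are at least $\beta$. After these $k$ rounds, play is the same in all cases. By \eqref{eq:ask}, she strictly prefers to cooperate. Taking $j=1,\dots,m$ in turn completes the induction.\hfill$\blacksquare$

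\subsection{Proof of Theorem \ref{thm:nec}}

(a) Let all co-players defect at every history. One who cooperates once loses at least $\min\{\kappa_0,\kappa_1\}$ in that round. Her later single-round payoffs lie in $[b_0,b_1]$ in any case, so she later gains at most $\delta(b_1-b_0)/(1-\delta)$. The deviation is not profitable, and this equilibrium is Markov perfect.

Now let $\kappa_z=\kappa$, and assume (H1) or (H2). In every equilibrium all co-players defect in late rounds. Suppose that they defect at all histories after round $t$. An action in round $t$ then changes a co-player's later payoffs by at most
\[
(b_1-b_0)\sum_{s>t}\gamma_{t,s}<\frac{\delta(b_1-b_0)}{1-\delta}\leq\kappa.
\]
The first inequality is strict because $\delta_s\to0$. So defection is strictly dominant in round $t$, and backward induction gives uniqueness.

(b) Suppose that an equilibrium plays $(x,C,\dots,C)$ in the first $L$ rounds. A co-player who always defects gains $\kappa_{\bar z}$ in round $0$ and earns at least $b_0$ in each later round. No single-round payoff exceeds $b_{n-1}$. Hence
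\[
(1-\delta)\kappa_{\bar z}\leq\delta(a_{\bar z}-b_0)+\delta^L(b_{n-1}-b_0),
\]
which fails for large $L$.

Finally, constant costs give $k=1$, so \eqref{eq:suff} reads $\delta>\delta_\tau$. If $\delta<\delta_\tau$, then $\delta\beta<(1-\delta)\kappa$. Since $\beta$ equals $b_1-b_0$ or $a_{\bar z}-b_0$, either (a) or (b) applies.\hfill$\blacksquare$

\section{Final remarks}\label{sec:final}

In a long game with a last round and rational co-players, a committed player's control does not depend on how strongly she affects the others. Under the interiority condition, it is enough that her influence reaches all of them. She supplies small incentives at the end, and backward induction makes the co-players supply the large ones earlier. In dilemmas with a constant cost of cooperation, the size of her influence sets the threshold discount factor.

The assumptions differ from those of ZD theory. A ZD relation holds against arbitrary behavior, whereas forcing relies on a known commitment, observed actions and sequential rationality. For the constant discount factor of \cite{govaert}, our forcing theorems also require Markov strategies (Remark \ref{rem:limit}). We have not determined the exact threshold when the cost of cooperation varies with the number of cooperators. It also remains to find which payoffs can be forced when the co-players have several single-round equilibria against every mixed action of the key player, and how much control survives errors in observation.

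\appendices

\section{Proof of Proposition \ref{prop:rounds}}
Take $c=1$, and put $\theta=r/n$ and $h=\lfloor1/\theta\rfloor$. Then $\kappa=1-\theta$, $b_1=\theta$, and $1-\theta<h\theta\leq1$.

Use the make-up strategy with $x=C$, $k=1$ and $L=N-h-1$. Inequality \eqref{eq:ask} reads $\kappa+\beta>\kappa$. The left side of \eqref{eq:debt} includes the last $h$ rounds, so it is at least $h\theta>\kappa$. The proof of Theorem \ref{thm:suff} now shows that full cooperation is forced for $L$ rounds.

Conversely, fix any strategy of the key player. Let all co-players defect at every history in the last $h$ rounds. This is subgame perfect there, because a contribution costs $1-\theta$ and later returns at most $(h-1)\theta\leq1-\theta$.

Consider any history of length $N-h-1$. If the set $S\subseteq M$ cooperates in the current round, all co-players have the same expected later payoff $R(S)\in[0,h\theta]$. When one co-player changes her action, her payoff in the reduced game changes by the same amount as
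\[
\Phi(S)=R(S)-(1-\theta)|S|.
\]
Every maximizer of $\Phi$ is therefore a Nash equilibrium of the reduced game. By hypothesis, $\Phi(M)\leq1-m(1-\theta)\leq0\leq\Phi(\emptyset)$, so some maximizer differs from $M$.

Choose such a maximizer at every history of length $N-h-1$, and complete the equilibrium by backward induction. Full cooperation then fails in round $N-h-1$, which is among the first $N-h$ rounds.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:zd}}
Encode $C$ as $1$ and $D$ as $0$. The public goods payoffs are linear in $\sigma$, so \eqref{eq:zd} has the form $p_\sigma=\mu+\sum_{i=0}^m\mu_i\sigma_i$. Since $p_\sigma\in[0,1]$ for every $\sigma$, we have $\sum_i|\mu_i|\leq1$.

Let all co-players always defect, and suppose that $j$ contributes once. The key player's probability of cooperating $h$ rounds later changes by $\mu_j\mu_0^{h-1}$. The absolute values of these changes sum to at most one, because $|\mu_j|\leq1-|\mu_0|$. So $j$ gains at most $rc/n$, which is less than her cost $c(1-r/n)$.\hfill$\blacksquare$

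\section{Proof of Proposition \ref{prop:other}}
(a) When the key player cooperates, defection is strictly dominant for each co-player. If all co-players defect, each earns $b$ or $0$ according to the key player's action. By Remark \ref{rem:reach}, $J^*=M$. Cooperating guarantees $b-c$, and this is also the best payoff against universal defection. Hence $\underline v_j=b-c$.

Let $\mathbf{1}$ be the all-ones vector and $\mathbf{e}_j$ the $j$th unit vector of $\mathbb{R}^m$. The set $F_M$ contains $0$ and the $m$ linearly independent vectors $b\mathbf{1}-c\,\mathbf{e}_j$, whose average is $(b-c/m)\mathbf{1}$. Thus $\lambda\mathbf{1}$ is an interior point of $F_M$ for $0<\lambda<b-c/m$. Since $m\geq2$, we can take $\lambda>b-c$. The two profiles give each co-player $b-c/n$ and $b-c/m$, respectively, so \eqref{eq:u} holds with $u=\lambda\mathbf{1}$.

(b) Defection is strictly dominant, and a player's action changes the payoffs of her neighbors. Hence $J_h$ consists of the co-players within distance $h$ of the key player, and $J^*=M$. Each minimax payoff is zero. Full cooperation gives $v_j=(b-c)d_j>0$, where $d_j$ is the degree of $j$.

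The set $F_M$ is the image of $[0,1]^n$ under the linear map that sends cooperation probabilities to the co-players' payoffs. The image of the center of the cube is $u=(v_j/2)_{j\in M}$. This point satisfies \eqref{eq:u}, and it is interior if the map is onto.

Let $W$ be the adjacency matrix among the co-players. The map is onto whenever $(b/c)W-\operatorname{diag}(d_1,\dots,d_m)$ is nonsingular. The determinant of this matrix is a polynomial in $b/c$ of degree at most $m$ that does not vanish at zero. It therefore has at most $m=n-1$ roots.\hfill$\blacksquare$

\end{document}
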